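# Exact Constants for VC-Entropy Penalties in Pattern Recognition

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Nous étudions la classification binaire pénalisée par un multiple de l'entropie combinatoire observée. Nous déterminons les meilleures constantes, dans le pire cas sur les collections de modèles, de l'inégalité d'oracle de Massart et de son analogue sous condition de marge.

ABSTRACT. — We study binary classification with the penalty $KH_m/n$, where $H_m$ is the observed VC-entropy of model $m$. All constants are worst-case constants over collections of at most $n$ models. We identify the best leading constant in Massart's oracle inequality for the quadratic loss, by a variational formula for every $K>0$ and as an explicit maximum in one variable for $K\ge1/\log2$. For the excess risk under a margin $h>0$, an oracle inequality holds if and only if $K>1/\log\frac{1+h}{1-h}$, and we compute its best constant. For $h\le\sqrt3/2$, the resulting coefficient of the entropy is smallest at exactly twice the minimal penalty. No other penalty, even a data-dependent one, gives better inequalities of the same form.

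## 1. Introduction

In [12, Section 4.3.1], Massart showed that the square root can be removed from Vapnik's penalty. The price is a leading constant larger than 1 in the risk bound. Our aim is to find this price exactly. We construct collections of models on which the procedure behaves as badly as possible, and we prove a matching nonasymptotic risk bound.

### 1.1. The framework

Let $(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be independent copies of a pair $(X,Y)$, where $X$ has distribution $\mu$ and $Y\in\{0,1\}$. Set
$$s(x)=\mathbb E[Y\mid X=x],\qquad s^*=\mathbb 1_{s>1/2},\qquad \eta=s\wedge(1-s),\qquad \nu=\int\eta^2d\mu .$$
A classifier is a measurable $\{0,1\}$-valued function $t$. Its excess risk and its quadratic loss are
$$\ell(t)=\int(1-2\eta)\mathbb 1_{t\ne s^*}\,d\mu,\qquad \|s-t\|^2=\ell(t)+\nu. \tag{1}$$
For $h\in[0,1]$, let $\mathcal P_h$ be the class of distributions with *margin* $h$, that is, with $\eta\le\eta_h=(1-h)/2$. The class $\mathcal P_0$ contains every distribution.

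A *model* $S$ is a nonempty, at most countable set of classifiers. We write $\ell(S)=\inf_{t\in S}\ell(t)$. The VC-entropy of $S$ is
$$H_S=\log\big|\{(t(X_1),\dots,t(X_n)):t\in S\}\big|.$$
Let $L_n(t)$ be the empirical error of $t$. Given models $(S_m)$ with entropies $(H_m)$, the estimator $\tilde s$ minimizes $L_n(t)+\mathrm{pen}_n(m)$ over $m$ and $t\in S_m$. Our results hold however ties are broken.

Massart's result is as follows. For each $C>1$ there is $K$ such that, for collections of at most $n$ models, the penalty $KH_m/n$ gives
$$\mathbb E\|s-\tilde s\|^2\le C\inf_m\Big\{\inf_{t\in S_m}\|s-t\|^2+K\frac{\mathbb EH_m}{n}\Big\}+r_n \tag{2}$$
with $r_n=O(\log n/n)$. The value of $K$ in [12], which was not meant to be optimal, exceeds $10^7(C-1)^{-2}$.

The following definition covers both (2) and its analogue for the excess risk.

DEFINITION 1.1. — *Fix $h$, and let $A\ge1$ and $B,M\ge0$. A penalty achieves $(A,B,M)$ if there is a sequence $r_n\to0$ such that*
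$$\mathbb E\,\ell(\tilde s)\le\inf_m\Big\{A\,\ell(S_m)+B\frac{\mathbb EH_m}{n}\Big\}+M\nu+r_n \tag{3}$$
*for every $n$, every distribution in $\mathcal P_h$ and every collection of at most $n$ models.*

By (1), inequality (2) is the case $h=0$, $(A,B,M)=(C,CK,C-1)$.

### 1.2. The results

Theorem 3.1 characterizes the achievable triples by an inequality in three real variables. It has three consequences.

- Inequality (2) holds with a finite constant for every $K>0$. For $K\ge1/\log2$, the best constant is
$$C^\circ(K)=\max_{0<\pi\le1}\left\{1-\pi+\pi\left(\frac{\log(1-\pi+\pi e^{1/K})}{\log(1-\pi+\pi e^{-1/K})}\right)^2\right\}. \tag{4}$$
Thus $K=1/\log 2$ already gives $C\approx1.51$.

- For the excess risk ($M=0$) under a margin $h>0$, the minimal value of $K$ is $K_0(h)=1/\log\frac{1+h}{1-h}$. Above it we obtain the best leading constant in closed form. Below it the procedure can be inconsistent.

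- Any triple achieved by any penalty is achieved by $KH_m/n$ for a suitable $K$.

The lower bounds concern penalized empirical risk minimization in the worst case over collections. They are not minimax bounds over all estimators, and particular collections may allow better risk bounds.

### 1.3. Earlier work

Penalties based on the observed entropy originate in the concentration inequality of Boucheron, Lugosi and Massart [3]. After [12], localized penalties were developed by Lugosi and Wegkamp [11] and Koltchinskii [9]. Massart and Nédélec [13] obtained the order $\mathbb EH_S/(nh)$ under a margin condition. The constants in these works are unspecified or not sharp. Catoni [4] and Leboeuf, LeBlanc and Marchand [10] reduced the constants in VC bounds by enlarging the ghost sample, and Steinke and Zakynthinou [15] gave an information-theoretic form of the double sample argument.

When the complexity is a code length, sharper results are available through Chernoff's bound; see [5]. Grünwald and Langford [7] used random classifiers to make minimum description length inconsistent. Zhu and Srebro [16] determined the worst limiting error of its weighted versions.

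Our construction borrows this use of random classifiers, together with the random coding argument of rate distortion theory [6]. We add free coordinates to the classifiers, which is necessary to reach the worst case for the VC-entropy. For the upper bound we treat the observations one at a time, as in Lindeberg's method, and split the model at each point, as in inductive proofs of Sauer's lemma [14].

Minimal penalties, and the rule that the optimal penalty is twice the minimal one, were discovered by Birgé and Massart [2] for Gaussian models. Arlot's survey [1] discusses classification among its open directions. Corollary 4.3 establishes such a rule in classification, in the sense of worst-case constants.

## 2. A model selection theorem

### 2.1. The basic condition

Given $K>0$, set $\theta=1/K$ and, for $v\in[0,1]$,
$$a(v)=-\log(1-v+ve^{-\theta}),\qquad b(v)=\log(1-v+ve^{\theta}).$$
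The function $a$ is strictly convex, $b$ is strictly concave, and
$$(1-e^{-\theta})v\le a(v)\le\theta v\le b(v)\le(e^\theta-1)v. \tag{5}$$
For $0\le\gamma\le\pi\le1$ define
$$f(\eta,\pi,\gamma)=\log(1+\gamma)+(1-\eta)\,a(\pi-\gamma)-\eta\,b(\pi).$$
With $h$ fixed, we say that $\mathbf C(K,A,M)$ holds if
$$(1-2\eta)\pi\le AKf(\eta,\pi,\gamma)+M\eta^2\quad\text{for all }0\le\eta\le\eta_h,\ 0\le\gamma\le\pi\le1 .$$

THEOREM 2.1. — *Let $A\ge1$, $M\ge0$ and $\delta\in(0,1/3)$, and assume $\mathbf C(K,A,M)$. There is a constant $c=c(h,K,A,M,\delta)>0$ with the following property. Consider an at most countable collection of models, weights satisfying $\sum_me^{-x_m}\le1$, and the penalty*
$$\mathrm{pen}_n(m)=\frac{KH_m+K'x_m}{n},\qquad K'\ge c.$$
*Then, for every distribution in $\mathcal P_h$,*
$$(1-3\delta)\,\mathbb E\,\ell(\tilde s)\le A\inf_m\{\ell(S_m)+\mathbb E\,\mathrm{pen}_n(m)\}+(1+\delta)M\nu+\frac cn .$$

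REMARK 2.2. — With at most $n$ models we may take $x_m=\log n$, which does not affect $\tilde s$. So, for every $\varepsilon>0$, the penalty $KH_m/n$ achieves $(1+\varepsilon)(A,AK,M)$ with $r_n=O(\log n/n)$. The terms in (3) are bounded and $\tilde s$ does not depend on $\varepsilon$. Letting $\varepsilon$ tend slowly to 0 shows that this penalty also achieves $(A,AK,M)$.

### 2.2. An exponential inequality with the observed entropy

Let $\sigma_i=1$ if $Y_i=s^*(X_i)$ and $\sigma_i=-1$ otherwise. Then $\mathbb P[\sigma_i=-1\mid X_i]=\eta(X_i)$. Set
$$U(t)=\sum_{i=1}^n\sigma_i\mathbb 1_{t\neq s^*}(X_i)=n\big(L_n(t)-L_n(s^*)\big),\qquad Q=\sum_{i=1}^n\eta^2(X_i),$$
so that $\mathbb EU(t)=n\ell(t)$ and $\mathbb EQ=n\nu$.

PROPOSITION 2.3. — *Under the assumptions of Theorem 2.1, there is $\kappa=\kappa(h,K,A,M,\delta)>0$ such that, for every distribution in $\mathcal P_h$ and every model $S$,*
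$$\mathbb E\exp\Big(-\kappa\Big[A\min_{t\in S}U(t)+AKH_S+(1+\delta)MQ\Big]\Big)\le e^{-(1-2\delta)\kappa n\ell(S)}.$$

*Proof.* — Since $f(\frac12,\frac12,0)<0$, the condition $\mathbf C(K,A,M)$ forces $h>0$ or $M>0$. Hence there is $c_0$ such that
$$\pi\le c_0\big[(1-2\eta)\pi+M\eta^2\big]\qquad(0\le\eta\le\eta_h,\ 0\le\pi\le1). \tag{6}$$
Indeed, $c_0=1/h$ works in the first case and $c_0=2\vee(16/M)$ in the second. Put $c_1=c_0(e^\theta-1)^2/2$ and $q=\kappa AK$. We choose $\kappa$ so small that
$$c_1q^2\le\delta\kappa,\qquad 4^{-q}\big(1-e^{-(1-\delta)\kappa}\big)\ge(1-2\delta)\kappa. \tag{7}$$

For $0\le k\le n$, let $\mathcal G_k$ be the partition of $S$ according to the values taken at $X_1,\dots,X_k$. Define
$$w_k(t)=\exp\Big(-\theta\sum_{i>k}\sigma_i\mathbb 1_{t\ne s^*}(X_i)\Big),\qquad V_k=\sum_{G\in\mathcal G_k}\max_{t\in G}w_k(t),$$
$$\Phi_k=\mathbb E\Big[\big(V_ke^{-H_S}\big)^q\exp\Big(-(1+\delta)\kappa M\sum_{i>k}\eta^2(X_i)\Big)\Big].$$
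The expectation to be bounded is $\Phi_0$. Since $V_n=e^{H_S}$, we have $\Phi_n=1$. It therefore suffices to prove
$$\Phi_{k-1}\le e^{-(1-2\delta)\kappa\ell(S)}\,\Phi_k,\qquad 1\le k\le n. \tag{8}$$

*Splitting the model.* Fix all observations except the $k$-th. This fixes $\mathcal G_{k-1}$ and $w_k$. In each $G\in\mathcal G_{k-1}$ choose a maximizer $t_G$ of $w_k$, and let $W=\sum_Gw_k(t_G)$.

For a point $x$, let $\alpha_G(x)$ be the maximum of $w_k$ over $\{t\in G:t(x)=s^*(x)\}$. Let $\beta_G(x)$ be its maximum over the rest of $G$. An empty maximum is 0. Then $\alpha_G\vee\beta_G=w_k(t_G)$. Set
$$\pi(x)=\frac1W\sum_G\beta_G(x),\qquad\gamma(x)=\frac1W\sum_G\alpha_G(x)\wedge\beta_G(x),\qquad d=(1-2\eta)\pi .$$
We have $0\le\gamma\le\pi\le1$. Since $\beta_G\ge w_k(t_G)\mathbb 1_{t_G\ne s^*}$,
$$\int d\,d\mu\ge\frac1W\sum_Gw_k(t_G)\,\ell(t_G)\ge\ell(S). \tag{9}$$

When $X_k=x$,
$$V_k=\sum_G(\alpha_G+\beta_G)=W(1+\gamma),\qquad V_{k-1}=\sum_G\alpha_G\vee\big(e^{-\theta\sigma_k}\beta_G\big).$$
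For $\alpha,\beta,z\ge0$ and $g=\alpha\wedge\beta$, subadditivity of the maximum gives
$$\alpha\vee(z\beta)\le(\alpha-g)+z(\beta-g)+(1\vee z)g.$$
Summed over $G$, the quantities $\alpha-g$, $\beta-g$ and $g$ give $W(1-\pi)$, $W(\pi-\gamma)$ and $W\gamma$. Consequently
$$V_{k-1}\le We^{-a(\pi-\gamma)}\ \text{ if }\sigma_k=1,\qquad V_{k-1}\le We^{b(\pi)}\ \text{ if }\sigma_k=-1 .$$

*Integrating the label.* Given $X_k=x$, the variable $\log(V_{k-1}/V_k)$ is thus bounded above by a two-valued variable with mean $-f(\eta,\pi,\gamma)$. By (5), its two values differ by at most $2(e^\theta-1)\pi$.

Hoeffding's lemma [8] states that $\log\mathbb Ee^{qZ}\le q\mathbb EZ+q^2R^2/8$ if $Z$ lies in an interval of length $R$. Together with $\mathbf C(K,A,M)$, (6) and (7), it gives
$$\begin{aligned}\log\mathbb E\big[(V_{k-1}/V_k)^q\mid X_k=x\big]&\le-\kappa(d-M\eta^2)+c_1q^2(d+M\eta^2)\\&\le-(1-\delta)\kappa d+(1+\delta)\kappa M\eta^2.\end{aligned} \tag{10}$$

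*Integrating the point.* The weight $\omega(x)=(V_ke^{-H_S})^q$ does not depend on $Y_k$. As $x$ varies, each of $V_k$ and $e^{H_S}$ varies by a factor of at most 2. Hence $\omega\ge4^{-q}\int\omega\,d\mu$. Since $0\le d\le1$, convexity of the exponential, (9) and (7) yield
$$\frac{\int\omega\,e^{-(1-\delta)\kappa d}\,d\mu}{\int\omega\,d\mu}\le1-4^{-q}\big(1-e^{-(1-\delta)\kappa}\big)\ell(S)\le e^{-(1-2\delta)\kappa\ell(S)}.$$
Combining this with (10) and integrating over the other observations proves (8). □

*Proof of Theorem 2.1.* — Let
$$Z_m=\sup_{t\in S_m}\big\{(1-3\delta)n\ell(t)-AU(t)\big\}-AKH_m-(1+\delta)MQ .$$
Apply Proposition 2.3 to each nonempty slice $\{t\in S_m:j\le n\ell(t)<j+1\}$. The entropy of a slice is at most $H_m$, so
$$\mathbb Ee^{\kappa Z_m}\le\sum_{j\ge0}e^{\kappa[(1-3\delta)(j+1)-(1-2\delta)j]}\le\frac{e^\kappa}{1-e^{-\delta\kappa}}=:c_2 .$$
Thus $Z=\sup_m(Z_m-x_m/\kappa)$ satisfies $\mathbb Ee^{\kappa Z}\le c_2$, and $\mathbb EZ\le\kappa^{-1}\log c_2$ by Jensen's inequality.

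If $K'\ge1/(A\kappa)$, the definition of $\tilde s$ gives, for every $m$ and every $t\in S_m$,
$$(1-3\delta)n\ell(\tilde s)\le A\big[U(t)+n\,\mathrm{pen}_n(m)\big]+(1+\delta)MQ+Z.$$
It remains to take expectations. □

## 3. Lower bounds

We now show that the basic condition is also necessary.

THEOREM 3.1. — *Fix $h\in[0,1]$, $A\ge1$ and $B,M\ge0$.*

*(i) For $K>0$, the penalty $KH_m/n$ achieves $(A,AK,M)$ if and only if $\mathbf C(K,A_1,M)$ holds for some $A_1\in[1,A]$.*

*(ii) Some penalty, possibly depending on the data, achieves $(A,B,M)$ if and only if $B>0$ and $\mathbf C(B/A_1,A_1,M)$ holds for some $A_1\in[1,A]$. In that case the penalty $(B/A_1)H_m/n$ achieves it.*

### 3.1. Random words with free coordinates

Let $\mathrm{kl}(v',v)$ be the Kullback–Leibler divergence between Bernoulli distributions with parameters $v'$ and $v$. Take $0\le\eta\le\eta_h$, $0\le\gamma\le\pi\le1$, and $v',\pi'\in[0,1]$ such that $\mathrm{kl}(v',\pi-\gamma)$ and $\mathrm{kl}(\pi',\pi)$ are finite. We call *elementary* the vector $(p,\nu,u,\rho)$ given by
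$$p=(1-2\eta)\pi,\qquad\nu=\eta^2,\qquad u=(1-\eta)v'-\eta\pi',$$
$$\rho=\log(1+\gamma)+(1-\eta)\,\mathrm{kl}(v',\pi-\gamma)+\eta\,\mathrm{kl}(\pi',\pi).$$
Let $\mathcal K$ be the convex hull of the elementary vectors.

These vectors are linked to $f$ by exponential tilting. Put $v=\pi-\gamma$ and choose $v'=ve^{a(v)-\theta}$ and $\pi'=\pi e^{\theta-b(\pi)}$. Then $\mathrm{kl}(v',v)=a(v)-\theta v'$ and $\mathrm{kl}(\pi',\pi)=\theta\pi'-b(\pi)$, so that
$$u+K\rho=Kf(\eta,\pi,\gamma). \tag{11}$$

PROPOSITION 3.2. — *Let $(p,\nu,u,\rho)\in\mathcal K$. There is a distribution in $\mathcal P_h$, with $X$ uniform on $[0,1]$, $s^*=0$, $\int\eta^2d\mu=\nu$ and $\int(1-2\eta)d\mu\ge p$, which has the following property. For every $\delta>0$ and all large $n$, some finite nonrandom model $S$ satisfies $\ell(S)\ge p-\delta$ and*
$$\mathbb P\Big[\min_{t\in S}U(t)\le n(u+\delta),\ \ H_S\le n(\rho+\delta)\Big]\ge1-\delta. \tag{12}$$

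*Proof.* — Write the vector as a finite convex combination of elementary vectors, with weights $\lambda_j>0$ and parameters $(\eta_j,\pi_j,\gamma_j,v_j',\pi_j')$. Divide $[0,1]$ into intervals $I_j$ of length $\lambda_j$ and put $s=\eta_j$ on $I_j$. This defines the distribution. Set
$$R=\rho-\sum_j\lambda_j\log(1+\gamma_j),\qquad N=\big\lceil e^{n(R+\delta/2)}\big\rceil .$$

Cut each $I_j$ into $J$ equal cells. A random *word* assigns independently to each cell of $I_j$ one of the symbols $1,\star,0$, with probabilities $\pi_j-\gamma_j$, $\gamma_j$, $1-\pi_j$. Draw $N$ independent words, independently of the sample. Let $S$ consist of all classifiers obtained from one of these words by replacing at most $n$ stars by 0 and all the other stars by 1.

*The loss.* As $J\to\infty$, the excess risk of a word with all its stars replaced by 1 tends to $p$ in probability. Changing $n$ cells alters it by at most $n/J$. We can therefore choose $J=J_n$ so large that, with probability at least $1-1/n$, we have $\ell(S)\ge p-\delta$ and the sample points fall in distinct cells.

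Let $n_j^y$ be the number of observations with $X_i\in I_j$ and $Y_i=y$. With probability tending to 1, every $n_j^y$ is within $n^{2/3}$ of its mean. Condition on a sample with this property whose points lie in distinct cells. The estimates below are uniform over such samples.

*The entropy.* A word with $k$ stars on the sample produces $2^k$ labelings. The conditional expectation of $e^{H_S}$ is therefore at most
$$N\prod_j(1+\gamma_j)^{n_j^0+n_j^1}=e^{n(\rho+\delta/2)+o(n)}.$$
By Markov's inequality, $H_S\le n(\rho+\delta)$ with probability tending to 1.

*The empirical error.* Call a word *good* if, for every $j$:

- exactly $\lfloor n_j^0v_j'\rfloor$ of the points of $I_j$ with label 0 carry the symbol 1;
- exactly $\lfloor n_j^1\pi_j'\rfloor$ of the points of $I_j$ with label 1 carry the symbol 1 or $\star$.

We use the standard bound $\mathbb P[\mathrm{Bin}(k,v)=i]\ge(k+1)^{-1}e^{-k\,\mathrm{kl}(i/k,v)}$; see [6]. It shows that a word is good with probability at least $e^{-nR-o(n)}$. If a binomial parameter is 0 or 1, finiteness of the divergence makes the corresponding requirement automatic.

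With probability tending to 1, one of the $N$ words is therefore good. Replace its stars by 0 at the sample points with label 0, and by 1 elsewhere. The resulting $t\in S$ satisfies
$$U(t)=\sum_j\big(\lfloor n_j^0v_j'\rfloor-\lfloor n_j^1\pi_j'\rfloor\big)=nu+o(n).$$

All the required properties thus hold with joint probability tending to 1. By Fubini's theorem, for large $n$ some realization of the words satisfies $\ell(S)\ge p-\delta$ and (12). □

### 3.2. Proof of Theorem 3.1

Sufficiency follows from Remark 2.2 in both cases.

For necessity, take $(p,\nu,u,\rho)\in\mathcal K$ and the distribution and models $S$ of Proposition 3.2. The classifiers $\mathbb 1_{[0,x]}$ have excess risks covering the interval $[0,p]$.

*(i)* We claim that
$$p\le A(u+K\rho)_++M\nu. \tag{13}$$
Since $A\ge1$, we may assume $(u+K\rho)_+<p$. For small $\delta$, choose $t_0$ with $\ell(t_0)=(u+K\rho)_++(2+K)\delta$. Consider the two models $S$ and $\{t_0\}$.

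The second model has entropy zero, and $U(t_0)/n\to\ell(t_0)$ in probability. By (12), for large $n$ the model $S$ is selected with probability at least $1-2\delta$. Letting $n\to\infty$ in (3) gives
$$(1-2\delta)(p-\delta)\le A\ell(t_0)+M\nu .$$
Letting $\delta\to0$ proves (13).

By (13), the image of $\mathcal K$ under the linear map
$$(p,\nu,u,\rho)\mapsto\big(M\nu-p,\ A(u+K\rho)+M\nu-p\big)$$
is a convex set disjoint from the open negative quadrant. By separation, some fixed convex combination of the two coordinates is nonnegative on it. In other words, there is $A_1\in[0,A]$ such that
$$p\le A_1(u+K\rho)+M\nu\quad\text{on }\mathcal K .$$
The elementary vector $(1,0,1,0)$, given by $\eta=\gamma=0$ and $\pi=1$, shows that $A_1\ge1$. Now (11) gives $\mathbf C(K,A_1,M)$.

*(ii)* We claim that
$$p\le Au_++B\rho+M\nu. \tag{14}$$
We may assume $u_+<p$. For small $\delta$, choose $t_0$ with $\ell(t_0)=u_++2\delta$. Consider the collection consisting of the single model $S\cup\{t_0\}$, on which the penalty has no effect.

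For large $n$, with probability at least $1-2\delta$, every empirical risk minimizer belongs to $S$. Since $H_S\le n\log2$, the expected entropy of the model is at most $n(\rho+2\delta)+\log2$. Letting $n\to\infty$ in (3), and then $\delta\to0$, proves (14).

The same separation argument gives $A_1\in[0,A]$ such that $p\le A_1u+B\rho+M\nu$ on $\mathcal K$. As before, $A_1\ge1$. The elementary vector $(1,0,0,\log2)$, given by $\eta=0$ and $\gamma=\pi=1$, shows that $B>0$. We conclude by (11) with $K=B/A_1$. □

## 4. Computing the constants

Both applications use the quantities
$$D_1(\eta)=1-(1-\eta)e^{-\theta}-\eta e^{\theta},\qquad D_2(\eta)=\log2-\eta\theta .$$
Lemma 5.1 shows that the infimum of $f(\eta,\pi,\gamma)/\pi$ over $\pi$ and $\gamma$ is $D(\eta)=D_1(\eta)\wedge D_2(\eta)$.

### 4.1. The quadratic loss

Here $h=0$. Define
$$C^*(K)=\inf\big\{A\vee(1+M):\ A\ge1,\ M\ge0,\ \mathbf C(K,A,M)\text{ holds}\big\}.$$

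THEOREM 4.1. — *Let $K>0$, and consider all distributions and all collections of at most $n$ models.*

*(i) The constant $C^*(K)$ is finite. The penalty $KH_m/n$ satisfies (2) with some $r_n\to0$ if and only if $C\ge C^*(K)$. If $C>C^*(K)$, one can take $r_n=O(\log n/n)$.*

*(ii) With $C^\circ$ given by (4), $C^*(K)\ge C^\circ(K)\ge1+1/(2K)$. If $K\ge1/\log2$, then $C^*(K)=C^\circ(K)$. As $K\to\infty$, $C^*(K)=1+1/(2K)+O(K^{-2})$.*

*(iii) If any penalty satisfies, for some $C\ge1$, $B\ge0$ and $r_n\to0$,*
$$\mathbb E\|s-\tilde s\|^2\le\inf_m\Big\{C\inf_{t\in S_m}\|s-t\|^2+B\frac{\mathbb EH_m}n\Big\}+r_n,$$
*then $B(C-1)\ge1/2$. The constant $1/2$ is best possible.*

*Proof.* — *(i)* Let $c=e^\theta-e^{-\theta}$, so that $D(\eta)\ge D(0)-c\eta$. Take $A=2\theta/D(0)\ge 1$. Lemma 5.1 gives
$$(1-2\eta)\pi-AKf\le\pi(AKc\eta-1)\le(AKc)^2\eta^2/4 .$$
Hence $C^*(K)$ is finite. The infimum is attained, since the condition is closed in $(A,M)$. The remaining assertions follow from (1), Theorem 3.1(i) and Remark 2.2. Values $C<1$ are excluded by monotonicity in $C$, since $C^*(K)>1$ by (ii).

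*(ii)* Assume $\mathbf C(K,A,M)$. For $\pi\in(0,1]$ write $a=a(\pi)$ and $b=b(\pi)$, and take $\eta=a/(a+b)\le1/2$. Then $f(\eta,\pi,0)=0$, so $M\ge\pi(b^2/a^2-1)$. With Lemma 5.2 this yields
$$1+M\ge C^\circ(K)\ge1+\frac1{2K}. \tag{15}$$

Now let $K\ge1/\log2$, so that $z=1-e^{-\theta}\le1/2$. Since $z(1+\pi)\le1$,
$$\frac{\partial f}{\partial\gamma}=\frac1{1+\gamma}-\frac{(1-\eta)z}{1-z(\pi-\gamma)}\ge0 .$$
The basic condition therefore needs to be checked only at $\gamma=0$. Lemma 5.2 does this with $M=C^\circ(K)-1$ and some $A\le1+M$. It also gives the expansion.

*(iii)* By Theorem 3.1(ii), $\mathbf C(K,A_1,C-1)$ holds for some $A_1\ge1$ and $K=B/A_1\le B$. Then (15) gives $C-1\ge1/(2B)$. Conversely, the pair $C=C^*(K)$, $B=KC^*(K)$ is attained, and it satisfies $B(C-1)\to1/2$ as $K\to\infty$. □

### 4.2. The excess risk and the minimal penalty

Recall that $K_0(h)=1/\log\frac{1+h}{1-h}$, with $K_0(1)=0$. We consider the inequality
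$$\mathbb E\,\ell(\tilde s)\le A\inf_m\Big\{\ell(S_m)+K\frac{\mathbb EH_m}n\Big\}+r_n, \tag{16}$$
required for all distributions in $\mathcal P_h$ and all collections of at most $n$ models.

THEOREM 4.2. — *Let $0<h\le1$, $K>0$ and $\mathrm{pen}_n(m)=KH_m/n$.*

*(i) If $K>K_0(h)$, then (16) holds with some $r_n\to0$ if and only if $A\ge A^*(K,h)$, where*
$$A^*(K,h)=\frac1K\max\left\{\frac h{1-\cosh(1/K)+h\sinh(1/K)},\ \ \frac h{\log2-\frac{1-h}{2K}},\ \ \frac1{\log2}\right\}. \tag{17}$$
*If $A>A^*(K,h)$, one can take $r_n=O(\log n/n)$.*

*(ii) If $K\le K_0(h)$, then (16) fails for every $A$ and every $r_n\to0$.*

*(iii) If $K<K_0(h)$, there are a fixed distribution in $\mathcal P_h$ and finite models $S^{(n)}$ such that selection between $\{s^*\}$ and $S^{(n)}$ gives $\liminf_n\mathbb E\,\ell(\tilde s)>0$.*

*Proof.* — By Lemma 5.1, $\mathbf C(K,A,0)$ says that $1-2\eta\le AKD_i(\eta)$ for $i=1,2$ and $0\le\eta\le\eta_h$. These inequalities are affine in $\eta$, so only the two endpoints matter. We have
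$$D_1(\eta_h)=(1-e^{-\theta})(1-\eta_h-\eta_he^\theta)=1-\cosh\theta+h\sinh\theta .$$
This is positive exactly when $K>K_0(h)$. Theorem 3.1(i) now gives (ii).

Let $K>K_0(h)$. Then $\eta_h\theta\le\eta_h\log(1/\eta_h)\le1/e$, so $D_2(\eta_h)>0$. Moreover $D_1(\eta_h)\le hD_1(0)$, so the constraint with $i=1$ at $\eta=0$ is redundant. The other three constraints say that $A\ge A^*(K,h)$. Since $A^*(K,h)\ge\theta/(1-e^{-\theta})>1$, assertion (i) follows from Theorem 3.1(i) and Remark 2.2.

Finally, let $K<K_0(h)$. Then $D_1(\eta_h)<0$, so $f(\eta_h,\pi,0)<0$ for some small $\pi>0$. By (11) there is an elementary vector with $p=h\pi$ and $u+K\rho<0$. Apply Proposition 3.2 with $\delta<p$ so small that $u+K\rho+(1+K)\delta<0$. The resulting model is preferred to $\{s^*\}$ with probability at least $1-\delta$, which proves (iii). □

The first term in (17) is what Chernoff's bound gives for finite models penalized by their log-cardinality. The other two come from models that shatter the sample, and they cannot be dropped. For instance, in the noiseless case,
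$$A^*(K,1)=\frac1{K\min\{1-e^{-1/K},\ \log2\}} .$$

COROLLARY 4.3. — *Let $0<h\le\sqrt3/2$. The coefficient $KA^*(K,h)$ of $\mathbb EH_m/n$ in (16) has its unique minimum at $K=2K_0(h)$, where it equals*
$$B_h=\frac{1+\sqrt{1-h^2}}h .$$
*No penalty achieves $(A,B,0)$ with $B<B_h$, whatever the value of $A$.*

*Proof.* — As a function of $\theta$, $D_1(\eta_h)$ has its unique maximum at $e^{2\theta}=(1+h)/(1-h)$, that is, at $K=2K_0(h)$. The maximum is $1-\sqrt{1-h^2}=h/B_h$.

At this point $D_1(\eta_h)\le1/2<\log2-1/(2e)\le D_2(\eta_h)$, and $B_h\ge\sqrt3>1/\log2$. The first term in (17) is therefore the largest there, which proves the first assertion. The second follows from Theorem 3.1(ii), since $\mathbf C(K,A_1,0)$ requires $A_1KD_1(\eta_h)\ge h$. □

## 5. Appendix

### 5.1. The smallest slope of $f$

LEMMA 5.1. — *For $0\le\eta\le1/2$, the infimum of $f(\eta,\pi,\gamma)/\pi$ over $0<\pi\le1$ and $0\le\gamma\le\pi$ is $D(\eta)$.*

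*Proof.* — The value $D_1$ is approached with $\gamma=0$ and $\pi\to0$. The value $D_2$ is attained at $\gamma=\pi=1$.

For the lower bound, (5) gives
$$f\ge\log(1+\gamma)+(1-\eta)(1-e^{-\theta})(\pi-\gamma)-\eta b(\pi).$$
The right side is concave in $\gamma$, so it suffices to bound it at $\gamma=0$ and $\gamma=\pi$. At $\gamma=0$ it is at least $D_1\pi$, by (5). At $\gamma=\pi$ it equals
$$g(\pi)=\log(1+\pi)-\eta\log(1+c\pi),\qquad c=e^\theta-1 .$$

The sign of $g''$ is that of $\sqrt\eta\,c(1+\pi)-(1+c\pi)$, which decreases in $\pi$. So $g(\pi)-D\pi$ is first convex and then concave, either piece being possibly empty. It vanishes at 0, where its derivative is $1-\eta c-D\ge D_1-D\ge0$. It is therefore nonnegative on the convex piece. Its value at 1 is $D_2-D\ge0$, so it is nonnegative on the concave piece as well. □

### 5.2. The inequality behind formula (4)

LEMMA 5.2. — *Let $K>0$ and $M=C^\circ(K)-1$. Then $M\ge\theta/2$, and $M=\theta/2+O(\theta^2)$ as $\theta\to0$. Moreover, there is $B$ with $1\le B\theta\le1+M$ such that*
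$$J(\eta,\pi):=Bf(\eta,\pi,0)-(1-2\eta)\pi+M\eta^2\ge0\quad\text{on }[0,\tfrac12]\times[0,1].$$

*Proof.* — By definition, $M$ is the maximum of $R(\pi)=\pi(b^2/a^2-1)$, where $a$ and $b$ are evaluated at $\pi$. Uniformly in $\pi$, we have $b/a=1+\theta(1-\pi)+O(\theta^2)$. Hence $R=2\theta\pi(1-\pi)+O(\theta^2)$, which gives the expansion.

*The value at $\pi=1/2$.* The function $\psi(z)=1/z+1/\log(1-z)$ is strictly increasing on $(0,1)$. Indeed, with $1-z=e^{-x}$, the inequality $\psi'>0$ reads $x<2\sinh(x/2)$. For $z=1-e^{-\theta}$ we obtain
$$\frac1{a(1/2)}-\frac1\theta-\frac1z=\psi(z)-\psi(z/2)>0 .$$
Since $a(1/2)+b(1/2)=\theta$, this means
$$\frac{b(1/2)}{a(1/2)}>\frac\theta{1-e^{-\theta}}\ge1+\frac\theta2 . \tag{18}$$
In particular $M\ge R(1/2)\ge\theta/2$.

*The choice of $B$.* The ratios $\pi/a$ and $b/a$ decrease in $\pi$. Moreover
$$R=\frac\pi a\Big(1+\frac ba\Big)\log\big(1+2\pi(1-\pi)(\cosh\theta-1)\big).$$
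Thus $R$ decreases on $[1/2,1]$. It tends to 0 at 0, so it has a maximizer $\pi_*\in(0,1/2]$. With $a$ and $b$ evaluated at $\pi_*$, set
$$\eta_*=\frac a{a+b}\in(0,\tfrac12),\qquad B=\frac{2\pi_*b}{a(a+b)} .$$
The expression defining $B$ decreases in $\pi_*$. Therefore (18) gives
$$B>\frac1{1-e^{-\theta}}, \tag{19}$$
and in particular $B\theta>1$.

Substitution shows that $J=\partial_\eta J=0$ at $(\eta_*,\pi_*)$. Along the curve $\eta=a(\pi)/(a(\pi)+b(\pi))$ we have $J=\eta^2(M-R(\pi))$, which is minimal at $\pi_*$. It follows that $\partial_\pi J=0$ at $(\eta_*,\pi_*)$ too.

The function $J$ is strictly convex in $\pi$. Hence $j(\eta)=\min_\pi J(\eta,\pi)$ is continuously differentiable, and $j'$ equals $\partial_\eta J$ evaluated at the minimizer. We have just shown that
$$j(\eta_*)=j'(\eta_*)=0 . \tag{20}$$

*The shape of $j$.* Put
$$T=\tanh(\theta/2),\qquad y=1-2\eta,\qquad w=T(1-2\pi),\qquad\tau=\frac1{2BT}.$$
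Then (19) reads $\tau(1+T)<1$. Direct computation gives $a+b=\theta-2\operatorname{artanh}w$ and
$$\frac1B\frac{\partial J}{\partial w}=\frac{w-y(1-\tau+\tau w^2)}{1-w^2}.$$
The function $F(w)=w/(1-\tau+\tau w^2)$ has positive derivative on $[-T,T]$, and $F(T)<1$. Let $\eta_1=(1-F(T))/2\in(0,1/2)$.

For $\eta\le\eta_1$ the minimizer is $w=T$, that is $\pi=0$, and so $j(\eta)=M\eta^2$. For $\eta\in[\eta_1,1/2]$ the minimizer is $w=F^{-1}(y)$, which decreases from $T$ to 0. On this interval,
$$j'(\eta)=1-B\theta+2M\eta+2B(\operatorname{artanh}w-\tau w),$$
$$j''(\eta)=2M-\frac{4B(1-\tau+\tau w^2)^3}{(1-w^2)(1-\tau-\tau w^2)}.$$
The last fraction increases with $w\in[0,T]$. Therefore $j'$ is convex on $[\eta_1,1/2]$.

*Conclusion.* Since $j>0$ on $(0,\eta_1]$, (20) implies that $\eta_*>\eta_1$ and that $j'$ is negative somewhere in $(\eta_1,\eta_*)$. By convexity of $j'$, the set $\{j'\le0\}\cap[\eta_1,1/2]$ is an interval with right endpoint $\eta_*$.

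So $j$ first increases, then decreases to $j(\eta_*)=0$, and then increases again. This proves $j\ge0$ on $[0,1/2]$. Finally $0\le j'(1/2)=1-B\theta+M$, which is the remaining assertion. □
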